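# Near-Optimal Federated Learning against Non-stationary Client Unavailability without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for non-convex federated learning under unknown, non-stationary client availability rely on smooth local objectives. We remove this requirement, and we also allow availability to be correlated and to depend on the training history. We propose FedRQ, which waits for a random number of replies and extrapolates them to an exactly unbiased gradient estimate. It uses no knowledge of the availability dynamics and keeps one counter per client. Suppose that each of $m$ clients returns within $1/\delta$ rounds on average and that system-wide outages last about $b$ rounds. For a $G$-Lipschitz objective, FedRQ finds an $(r,\epsilon)$-Goldstein stationary point in

$$\tilde O\left(\frac{\Delta}{r\epsilon^3}\left[bG^2+\frac1\delta\left(\frac{G^2}{m}+\min\{\zeta^2,G^2\}+\frac{\sigma^2}{sm}\right)\right]\right)$$

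expected rounds. Here $\Delta$ is the initial gap, $\zeta$ the data heterogeneity, $\sigma$ the gradient noise and $s$ the batch size. A lower bound for all randomized algorithms that query one batch per client and round matches every term up to a factor $O(\log^2(em))$. For smooth objectives, the same theorem improves the FedAWE bound of Xiang et al.

## 1 Introduction

In cross-device federated learning [4], the server does not control which clients are available. Xiang et al. [1] let client $i$ be available in round $t$ with an unknown probability $p_i^t\in[\delta,\delta_{\max}]$, independently across clients and rounds. They analyze their algorithm FedAWE for $L$-smooth local objectives with gradient dissimilarity $(\beta,\zeta)$. Their Theorem 1 bounds the mean squared gradient norm after $T$ rounds. For every admissible step size, that bound is at least of order

$$\sqrt{\frac{\delta_{\max}}{\delta}\cdot\frac{L\Delta\sigma^2}{sm\delta T}}+\left(\frac{L\Delta(\sigma+\zeta)}{\delta(1-\sqrt\rho)T}\right)^{2/3}+\frac{L\Delta\sqrt{1+\beta^2}}{\delta(1-\sqrt\rho)T},\tag{1}$$

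where $\rho<1$ is a mixing parameter.

Smoothness is what allows this analysis and its successors [2, 3] to treat a gradient at a stale model as nearly fresh. It fails for common models such as ReLU networks. We determine, up to logarithms, the cost of client unavailability when smoothness is absent.

**Contributions.**

- In Section 3, we replace independent availability by a bound on mean return times. The resulting model contains those of [1] and of its journal extension [2].
- In Sections 4 and 5, we identify two obstacles and propose FedRQ. Its gradient estimate is unbiased whatever the order in which clients arrive.
- In Section 6, we prove a convergence bound that covers smooth and nonsmooth objectives together (Theorem 1). Under independent availability with $m\delta\ge1$, the factor $1/\delta$ multiplies only the heterogeneity and noise terms. In the smooth case the bound improves (1) under weaker assumptions (Corollary 1).
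- We prove a lower bound that matches Theorem 1 in all parameters, up to $O(\log^2(em))$ in general and up to a constant in several regimes (Theorem 2).

## 2 Related Work

**Dynamical client availability.** Prior work falls into two groups.

(i) *Controllable participation.* FedAvg [4] and SCAFFOLD [5] let the server sample the clients. Nonsmooth non-convex guarantees are known for decentralized methods with full participation [19] and with clients sampled by the algorithm [20].

(ii) *Uncontrollable participation.* Existing methods store old updates [6], assume that participation balances over windows [7, 8], or amplify the updates of returning clients [1]. FedSWE [2] extends [1] to probabilities that are bounded below only on average over a window, and retains independence. FedSUM [3] handles arbitrary schedules without a dissimilarity bound. Its rate is

$$\sqrt{\frac{(1+\tau_{\rm avg})L\Delta\sigma^2}{smT}}+\frac{\tau_{\max}}{T}\Big(L\Delta+\frac1m\sum_i\|\nabla F_i(x^0)\|^2\Big),$$

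where $\tau_{\rm avg}$ and $\tau_{\max}$ are the time average and the maximum of the stalest client's delay. For $p_i^t\equiv\delta\le1/2$ and large $T$, both are typically at least of order $\log(em)/\delta$. One can also wait for every client before each step [7, 10]. A lower bound driven by the least available client appears in [9]. All of these non-convex analyses assume smoothness.

**Nonsmooth non-convex optimization.** Zhang et al. [12] gave the first finite-time guarantees for Goldstein stationarity [11], using gradients at random points of a segment. Cutkosky et al. [13] obtained the optimal stochastic rate $r^{-1}\epsilon^{-3}$ on one machine. Kornowski [17] showed that exact gradients do not improve it. We do not claim this exponent as new. Our subject is its dependence on availability, heterogeneity and the number of clients.

Our outer loop is a variant of the randomly scaled momentum method of [14]. Our stationarity measure is close to those of [14, 15], and our regularity assumption is close to the bounded local variation of [16]. The lower bound uses Nemirovski's max function [24], random rotations [25] and Bernoulli gradient noise [26].

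**Randomized truncation.** Removing bias by truncating a telescoping sum at a random index is due to McLeish [21] and Rhee and Glynn [22], as is the variance identity (10). Dorfman and Levy [23] use a related device for Markovian data. We apply the idea to the order of client arrivals.

## 3 Problem Formulation

A server and $m$ clients minimize

$$F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}[\ell_i(x;\xi)],\qquad x\in\mathbb R^d,$$

starting from $x^0$ with $F(x^0)-\inf F\le\Delta$. Round $t$ begins by revealing the active set $\mathcal A^t$. The server may then send up to $s$ points to each active client, which evaluates a stochastic gradient at each point on a fresh sample.

The law of $\mathcal A^t$ may be any function of the *transcript*, meaning the earlier active sets, queries, samples and replies. It does not otherwise depend on the server's random choices.

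**Assumption 1.** There are $\delta\in(0,1]$ and $b\in[2,2/\delta]$ such that, after any transcript and whatever the server does next:

- (a) for each client, the expected number of rounds up to and including its next active round is at most $1/\delta$;
- (b) for each integer $1\le j\le m/2$, the expected number of rounds until $j$ distinct clients have been active is at most $b+8j/(m\delta)$.

Part (b) is not an extra restriction, as the next proposition shows. It defines the parameter $b$, which measures system-wide outages.

**Proposition 1.**

1. Part (a) implies part (b) with $b=2/\delta$.
2. Independent availability with $p_i^t\ge\delta$, as in [1], satisfies Assumption 1 with $b=2$.
3. Independent availability with $\frac1P\sum_{t=nP}^{(n+1)P-1}p_i^t\ge\delta_0$ for all $i,n$, as in [2], satisfies it with $1/\delta=2P+1/\delta_0$ and $b=3P$.

Throughout, $\lesssim$ and $\asymp$ hide absolute constants only.

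## 4 Nonsmoothness and Fixed Quorums May Prevent Convergence

Two examples motivate the design. Neither is used in the proofs.

**Example 1 (Nonsmoothness).** With one always-active client and exact gradients, FedAWE, FedSWE and FedSUM are deterministic first-order methods. Such methods need $\Omega(d)$ queries to find Goldstein stationary points of Lipschitz functions [18]. A dimension-free guarantee therefore requires a different algorithm.

**Example 2 (Fixed quorums).** Let clients $i<m$ be always active, with $F_i(x)=Lx^2/2$. Let client $m$ be active with probability $\delta$, with $F_m(x)=Lx^2/2+\sqrt m\,\zeta x$. Suppose that the server averages the replies as soon as a round ends with at least $m-1$ of them. Its estimate has mean $Lx+\delta\zeta/\sqrt m$, whereas $F'(x)=Lx+\zeta/\sqrt m$.

Waiting for all $m$ clients removes this bias. However, when $p_i^t\equiv\delta\le1/2$, it costs order $\log(em)/\delta$ rounds per step.

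## 5 Federated Random Quorum (FedRQ)

**Algorithm 1: FedRQ**

*Inputs:* integers $N,K,R\ge1$, reals $\theta\ge0$, $\alpha\in[1/2,1)$, $\eta>0$, and the model $x^0$. Set $u^0=0$ and $M=Rm$.

For $n=1,\dots,N$:

1. Set $x^n=x^{n-1}-\eta u^{n-1}$. Draw $w^n$ uniformly from the segment $[x^{n-1},x^n]$.
2. Draw $\Omega\in[0,\theta]$ with $\mathbb P(\Omega<\omega)=\min\{1,(\omega/\theta)^\alpha\}$ for $\omega>0$. Set the quorum $Q=\lceil M/(1+\Omega)\rceil$.
3. *Poll.* In each round, every active client that has replied fewer than $R$ times in this poll returns the mean of $s$ stochastic gradients at $w^n$. Number the replies $y_1,y_2,\dots$ by round, breaking ties by client index. End the poll with the round in which $y_Q$ arrives.
4. With $\mu_0=0$, $\mu_j=(y_1+\dots+y_j)/j$ and $\pi_j=\mathbb P(Q>j)$, set
$$g^n=\sum_{j=1}^{Q}\frac{\mu_j-\mu_{j-1}}{\pi_{j-1}}.\tag{2}$$
5. Set $u^n=(1-1/K)u^{n-1}+g^n/K$.

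*Output:* $\hat x=w^{\hat n}$, where $\hat n$ is drawn uniformly from $[N]$ in advance.

**Random quorum.** After $j$ replies, the ratio of missing to received replies is $\omega_j=(M-j)/j$. The poll stops once $\omega_j\le\Omega$. Hence $\pi_0=1$ and $\pi_j=\min\{1,(\omega_j/\theta)^\alpha\}>0$ for $1\le j<M$. The weights in (2) depend only on the server's own randomization, so no availability probability is estimated. When $\theta$ is large, most polls are short, and the occasional long poll corrects their bias. When $\theta=0$, every poll collects all $M$ replies.

**Memory.** The sum (2) can be updated as replies arrive. The server keeps a constant number of $d$-vectors and one counter per client. Clients keep nothing between rounds and compute no more gradients than in FedAvg.

## 6 Convergence Analysis

All proofs are in the appendices.

### 6.1 Assumptions

**Assumption 2.** $F$ is differentiable, and for some $L>0$ and $G\ge0$,
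$$\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|+G\qquad\text{for all }x,y.$$

**Assumption 3.** For all $i$ and $x$, $\mathbb E\nabla\ell_i(x;\xi)=\nabla F_i(x)$ and $\mathbb E\|\nabla\ell_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2$.

**Assumption 4.** For all $x$, $\frac1m\sum_i\|\nabla F_i(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2$.

Assumptions 3 and 4 are those of [1]. Assumption 2 constrains only the global objective. It holds with $G=0$ in the setting of [1], and it holds for every $L>0$ when $F$ is $G/2$-Lipschitz.

Differentiability is used only through the identity

$$F(y)-F(x)=\int_0^1\langle\nabla F(x+t(y-x)),\,y-x\rangle\,dt.\tag{3}$$

The upper bounds thus remain valid if $\nabla F$ is read throughout as any Borel field that satisfies (3) and the assumptions. Averages of Clarke subgradients of semialgebraic Lipschitz functions satisfy (3) [27].

**Definition 1.** Let $\partial_rF(x)=\operatorname{conv}\{\nabla F(y):\|y-x\|\le r\}$. A point $x$ is *$(r,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_rF(x))\le\epsilon$. Define
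$$\mathcal S(x)=\inf_{r\ge0}\big\{\operatorname{dist}(0,\partial_rF(x))+Lr\big\}.$$

**Proposition 2.** Under Assumption 2, $\mathcal S$ is $L$-Lipschitz, and:

1. $\mathcal S(x)\le\|\nabla F(x)\|\le\mathcal S(x)+G$.
2. If $\mathcal S(x)<\epsilon$, then $x$ is $(\epsilon/L,\epsilon)$-stationary. Every $(\epsilon/L,\epsilon)$-stationary point has $\mathcal S(x)\le2\epsilon$.
3. $\mathcal S(x^0)^2\le4L\Delta$.

In particular, for $G=0$, $\mathcal S$ is exactly the gradient norm studied in [1].

### 6.2 Auxiliary poll construction

Fix the past up to the draw of $w^n$. The *auxiliary poll* runs step 3 without stopping until all $M$ replies have arrived. Since $\Omega$ affects the transcript only by ending the poll, we can generate the auxiliary poll independently of $\Omega$ and obtain the real poll by truncating it. Expectations in the next two lemmas are conditional on the fixed past.

**Lemma 1 (Estimation error).** Under Assumptions 1, 3 and 4, $\mathbb Eg^n=\nabla F(w^n)$, and
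$$\mathbb E\|g^n-\nabla F(w^n)\|^2\le\frac{\sigma^2}{sM}+\frac{2\theta}{1-\alpha}\Big(\beta^2\|\nabla F(w^n)\|^2+\zeta^2+\frac{\sigma^2}{sM}\Big).$$

**Lemma 2 (Poll duration).** Under Assumption 1, the number $t_Q$ of rounds in a poll satisfies
$$\big(\mathbb E\,t_Q^2\big)^{1/2}\lesssim\frac{R+\log\min\{m,\,1+1/\theta\}}{\delta}.\tag{4}$$
If $R=1$ and $\theta>0$, then also
$$\mathbb E\,t_Q\lesssim b+\frac1\delta\Big(\frac1m+\frac{\theta^{-\alpha}}{1-\alpha}\Big).\tag{5}$$

### 6.3 Main results

**Lemma 3 (Descent lemma).** Let Assumption 2 hold, and let $\eta=1/(LK)$ and $N\ge2K$. If each $g^n$ is square integrable and conditionally unbiased for $\nabla F(w^n)$, then
$$\sum_{n=1}^N\mathbb E\,\mathcal S(w^n)^2\le80LK\Delta+\frac{50}K\sum_{n=1}^N\mathbb E\|g^n\|^2.$$

For a target accuracy $\epsilon>0$, define
$$\Gamma^2=G^2+\epsilon^2,\qquad\nu=\frac{\sigma^2}{sm\Gamma^2},\qquad h=\beta^2+\frac{\zeta^2}{\Gamma^2}+\nu,$$
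$$\varphi(h)=\begin{cases}h\log^2(e/h),&h\le1,\\ \log(e\min\{h,m\}),&h>1.\end{cases}$$
We take $h>0$, enlarging $\zeta$ slightly if necessary. With $\lambda=2+\max\{0,\log(1/h)\}$, choose

$$\begin{gathered}R=\max\{1,\lceil\nu\rceil\},\qquad\alpha=1-\frac1\lambda,\qquad\theta=\frac1{\lambda h},\\ K=\Big\lceil\frac{800\Gamma^2}{\epsilon^2}\Big\rceil,\qquad\eta=\frac1{LK},\qquad N=\Big\lceil\frac{160KL\Delta}{\epsilon^2}\Big\rceil.\end{gathered}\tag{6}$$

None of these parameters depends on $\delta$ or $b$.

**Theorem 1 (Round complexity).** Suppose that Assumptions 1–4 hold and $\epsilon^2\le L\Delta$. With the parameters (6), FedRQ satisfies $\mathbb E\,\mathcal S(\hat x)^2\le\epsilon^2$, and its number of rounds $T$ satisfies
$$\mathbb E\,T\lesssim\frac{L\Delta\Gamma^2}{\epsilon^4}\left(b+\frac{1/m+\nu+\varphi(h)}{\delta}\right).\tag{7}$$
Without Assumption 4, the statement holds with $h=\infty$ and $\theta=0$.

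For a Lipschitz objective, take $\beta=0$ and $L=\epsilon/r$, with $\epsilon\le\min\{G,\Delta/r\}$. By Markov's inequality and Proposition 2, the output is $(2r,2\epsilon)$-stationary with probability at least $3/4$. This gives the bound in the abstract.

In the availability model of [1] we have $b=2$. The term $G^2(1+1/(m\delta))$ then shows linear speedup in $m$ until $m\delta\approx1$. If $m\delta\ge1$ and $h\le\delta/\log^2(e/\delta)$, unavailability costs only a constant factor. Running the method of [13] while waiting for all clients can instead cost a factor $\log(em)/\delta$.

**Corollary 1 (Fixed round budget).** Suppose that Assumptions 1–4 hold. Fix $T\ge1$ and let
$$\Lambda=\log\Big(e+\min\Big\{m,\ \beta^2+\frac{\zeta^2}{G^2+L\Delta/(\delta T)}\Big\}\Big).$$
A suitably tuned FedRQ, which returns $x^0$ if it does not finish within $T$ rounds, satisfies
$$\mathbb E\,\mathcal S(\hat x)^2\lesssim\sqrt{\frac{L\Delta}{\delta T}\Big(\frac{\sigma^2}{sm}+G^2\Lambda\Big)}+\frac{L\Delta\Lambda}{\delta T}.$$
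In particular, under the assumptions of [1],
$$\mathbb E\|\nabla F(\hat x)\|^2\lesssim\sqrt{\frac{L\Delta\sigma^2}{sm\delta T}}+\frac{L\Delta\Lambda}{\delta T}.\tag{8}$$

Since $\Lambda\lesssim\sqrt{1+\beta^2}+(\zeta^2\delta T/(L\Delta))^{1/3}$, the bound (8) never exceeds (1) by more than a constant factor. It removes $\delta_{\max}/\delta$, the mixing parameter $\rho$ and the $T^{-2/3}$ term, and it depends on $\beta$ and $\zeta$ only logarithmically. Its gain over [3] and over waiting for all clients is only logarithmic. The main advance over those methods is the case $G>0$ and the finer dependence in (7).

**Theorem 2 (Lower bound).** There is an absolute constant $c_0>0$ with the following property. Fix any parameters with $\epsilon^2\le c_0L\Delta$, and let $d$ be sufficiently large. Suppose that a randomized algorithm following the protocol of Section 3 achieves $\mathbb E\,\mathcal S(\hat x)^2\le\epsilon^2$ on all instances of Assumptions 1–4. Then on some instance,
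$$\mathbb E\,T\ge c_0\,\frac{L\Delta\Gamma^2}{\epsilon^4}\left(b+\frac{1/m+\nu+\min\{h,1\}}{\delta}\right).\tag{9}$$
This holds even if the algorithm knows the availability law. If the $s$ queries of a round may be chosen sequentially, as in local SGD, then (9) holds with every term other than $\nu/\delta$ divided by $s$.

Because $\varphi(h)\lesssim(\min\{h,1\}+1/m)\log^2(em)$, the bounds (7) and (9) differ by a factor $O(\log^2(em))$. They agree up to a constant when $h\asymp1$, and also when $\varphi(h)\lesssim b\delta+1/m+\nu$. For example, suppose that only Assumption 1(a) is imposed on availability, and that $\beta\lesssim1$ and $\zeta\lesssim\Gamma$. The optimal expected number of rounds is then
$$\Theta\left(\frac{L\Delta}{\delta\epsilon^4}\Big(\epsilon^2+G^2+\frac{\sigma^2}{sm}\Big)\right).$$

## 7 Conclusion

A random quorum turns unknown, history-dependent availability into an unbiased gradient estimate. Combined with momentum, it gives near-optimal round complexity for smooth and nonsmooth non-convex objectives, with one counter per client. Appendix A lists the questions that remain open.

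# Appendices

## A Limitations

1. The upper bounds concern a new algorithm. They do not sharpen the analysis of FedAWE itself, and we report no experiments.
2. A logarithmic gap remains between (7) and (9). Sequential local steps may also reduce the terms other than $\nu/\delta$.
3. The terms $1+(1/m+\nu)/\delta$ in (9) are proved within the independent model of [1]. The heterogeneity term uses correlated clients, and we do not show that it is necessary under full independence.

## B Availability and Stationarity (Propositions 1 and 2)

**Proof of Proposition 1.** (1) The $j$-th smallest of $m$ waiting times is at most their sum divided by $m-j+1\ge m/2$. Its expectation is therefore at most $2/\delta$.

(2) Part (a) is immediate. For part (b), consider a round before which fewer than $j\le m/2$ clients have appeared. Let $X$ count the new clients in that round. Conditionally on the past, $\mu:=\mathbb EX\ge m\delta/2$ and $\mathbb EX^2\le\mu^2+\mu$. By Cauchy–Schwarz,
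$$\mathbb E\min\{X,j\}\ge\mathbb E\frac{jX}{X+j}\ge\frac{j\mu^2}{\mathbb E[X(X+j)]}\ge\frac{j}{1+(j+1)/\mu}\ge\frac{j}{1+4j/(m\delta)}.$$
The sum of $\min\{X,j\}$ over all such rounds is at most $2j$. So their expected number is at most $2+8j/(m\delta)$.

(3) In each aligned window, a client is active at least once with probability at least $1-e^{-P\delta_0}\ge P\delta_0/(1+P\delta_0)$. These events are independent. Wait at most $P$ rounds for the next window, and then apply (2) with windows in place of rounds. ∎

**Proof of Proposition 2.** The Lipschitz property follows from $\partial_rF(x)\subseteq\partial_{r+\|x-y\|}F(y)$. Taking $r=0$ gives $\mathcal S\le\|\nabla F\|$. Every element of $\partial_rF(x)$ lies within $Lr+G$ of $\nabla F(x)$, which completes (1). Item (2) follows from the definition, since $\partial_rF(x)$ grows with $r$.

For (3), let $v$ be the point of least norm in the closure of $\partial_rF(x^0)$. Then $\langle\nabla F(y),v\rangle\ge\|v\|^2$ whenever $\|y-x^0\|\le r$. By identity (3), a step of length $r$ along $-v$ lowers $F$ by at least $r\|v\|$. Hence $\|v\|\le\Delta/r$. Take $r=\sqrt{\Delta/L}$. ∎

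## C The Poll (Lemmas 1 and 2)

**Proof of Lemma 2.** Split the auxiliary poll into periods of $\lceil2/\delta\rceil\le3/\delta$ rounds. By Assumption 1(a) and Markov's inequality, a given client is active in each period with conditional probability at least $1/2$.

Let $Y$ count its active periods among the first $k$. Then $\mathbb E2^{-Y}\le(3/4)^k$, so $\mathbb P(Y<R)\le2^R(3/4)^k$. This also bounds the expected fraction of clients that still owe a reply after $k$ periods. In particular, the auxiliary poll ends almost surely.

If fewer than $Q$ replies have arrived, that fraction is at least $\max\{1/m,\ \Omega/(1+\Omega)\}$. Markov's inequality gives
$$\mathbb P(t_Q>3k/\delta\mid\Omega)\le2^R(3/4)^k\min\{m,1+1/\Omega\}.$$
Summing this tail yields
$$\mathbb E[t_Q^2\mid\Omega]\lesssim\delta^{-2}\big(R+\log\min\{m,1+1/\Omega\}\big)^2.$$
For $\theta=0$ this is (4). For $\theta>0$, the logarithm is at most $\log\min\{m,1+1/\theta\}+\log(\theta/\Omega)$. The variable $\log(\theta/\Omega)$ is exponential with mean $1/\alpha\le2$, so (4) follows.

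Now let $R=1$. Then
$$\frac Qm\le\frac1m+\frac1{1+\Omega}\le\frac1m+\log(1+1/\Omega).$$
If $Q\le m/2$, apply Assumption 1(b). Otherwise the right side exceeds $1/2$, and we apply the conditional bound above. In both cases,
$$\mathbb E[t_Q\mid\Omega]\lesssim b+\delta^{-1}\big(1/m+\log(1+1/\Omega)\big).$$
Finally,
$$\mathbb E\log(1+1/\Omega)=\int_0^\infty\frac{\mathbb P(\Omega<\omega)}{\omega(1+\omega)}\,d\omega\le\theta^{-\alpha}\Big(\frac1\alpha+\frac1{1-\alpha}\Big)\le\frac{2\theta^{-\alpha}}{1-\alpha}.$$
This proves (5). ∎

**Proof of Lemma 1.** Drop the index $n$ and condition on the auxiliary poll. The variables $\mathbf 1\{Q\ge j\}/\pi_{j-1}$ have mean one. For $j\le j'$, their covariance is
$$\frac1{\pi_{j-1}}-1=\sum_{k=1}^{j-1}\Big(\frac1{\pi_k}-\frac1{\pi_{k-1}}\Big).$$
Thus $\mathbb E_Qg=\mu_M$, and exchanging sums gives
$$\mathbb E_Q\|g-\mu_M\|^2=\sum_{k=1}^{M-1}\Big(\frac1{\pi_k}-\frac1{\pi_{k-1}}\Big)\|\mu_M-\mu_k\|^2.\tag{10}$$

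Let $i_j$ be the sender of reply $j$. Write $y_j=\nabla F(w)+e_j+\xi_j$, where $e_j=\nabla F_{i_j}(w)-\nabla F(w)$. Each client appears exactly $R$ times. So for every arrival order,
$$\sum_je_j=0,\qquad\sum_j\|e_j\|^2\le M\big(\beta^2\|\nabla F(w)\|^2+\zeta^2\big).$$
The sender $i_j$ is determined before its samples are drawn. Hence the $\xi_j$ are martingale differences with second moments at most $\sigma^2/s$. It follows that $\mu_M$ has mean $\nabla F(w)$ and variance at most $\sigma^2/(sM)$.

Next, $\mu_k-\mu_M=\sum_jc_jy_j$ with the deterministic weights $c_j=\mathbf 1\{j\le k\}/k-1/M$. These satisfy $\sum_jc_j=0$ and $\sum_jc_j^2=\omega_k/M$. Cauchy–Schwarz for the $e_j$ and orthogonality for the $\xi_j$ give
$$\mathbb E\|\mu_k-\mu_M\|^2\le2\omega_k\Big(\beta^2\|\nabla F(w)\|^2+\zeta^2+\frac{\sigma^2}{sM}\Big).$$
Set $\omega_0=\infty$. The difference $1/\pi_k-1/\pi_{k-1}$ is the integral of $\alpha\theta^\alpha\omega^{-\alpha-1}\mathbf 1\{\omega<\theta\}$ over $[\omega_k,\omega_{k-1}]$. Therefore
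$$\sum_k\Big(\frac1{\pi_k}-\frac1{\pi_{k-1}}\Big)\omega_k\le\int_0^\theta\alpha\theta^\alpha\omega^{-\alpha}\,d\omega\le\frac\theta{1-\alpha}.$$
The law of total variance completes the proof. If $\theta=0$, then $g=\mu_M$ and Assumption 4 is not needed. ∎

## D Descent Lemma (Lemma 3)

**Proof.** Let $X=\sum_{n=1}^N\mathbb E\|u^n\|^2$ and $Y=\sum_{n=1}^N\mathbb E\|g^n\|^2$.

*Bounding the momentum.* The function $F$ grows at most quadratically, so $F(x^n)$ is integrable. By (3), the uniform choice of $w^n$ and unbiasedness,
$$\mathbb E[F(x^n)-F(x^{n-1})]=-\eta\,\mathbb E\langle g^n,u^{n-1}\rangle.$$
Hence $\sum_n\mathbb E\langle g^n,u^{n-1}\rangle\le LK\Delta$. Squaring step 5 and summing over $n$ gives $X\le(1-1/K)X+2L\Delta+Y/K^2$. That is,
$$X\le2LK\Delta+Y/K.\tag{11}$$

*Bounding the stationarity measure.* For $0\le j\le N-K$, let $W_j=\{j+1,\dots,j+K\}$. Step 5 implies
$$\frac1K\sum_{n\in W_j}g^n=u^{j+K}-u^j+\frac1K\sum_{n\in W_j}u^{n-1}.$$
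The points $w^n$ with $n\in W_j$ lie on a path of length $r_j=\eta\sum_{n\in W_j}\|u^{n-1}\|$. So the average of their gradients belongs to $\partial_{r_j}F(w^n)$ for each $n\in W_j$. Put $\xi^n=g^n-\nabla F(w^n)$. Since $L\eta=1/K$, every $n\in W_j$ satisfies
$$\mathcal S(w^n)\le Z_j:=\|u^{j+K}\|+\|u^j\|+\frac2K\sum_{k\in W_j}\|u^{k-1}\|+\Big\|\frac1K\sum_{k\in W_j}\xi^k\Big\|.$$

View $Z_j$ as a sum of five terms by splitting the third in half. The $\xi^k$ are martingale differences with $\mathbb E\|\xi^k\|^2\le\mathbb E\|g^k\|^2$, and each index lies in at most $K$ windows. Jensen's inequality then gives
$$\sum_j\mathbb EZ_j^2\le5(4X+Y/K).$$
Assign each $n\le K$ to $W_{n-1}$ and each $n>K$ to $W_{n-K}$. This is possible because $N\ge2K$, and it uses each window at most twice. Thus $\sum_n\mathbb E\,\mathcal S(w^n)^2\le40X+10Y/K$. Substituting (11) finishes the proof. ∎

## E Convergence Rates (Theorem 1 and Corollary 1)

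**Proof of Theorem 1.** By Proposition 2 and Cauchy–Schwarz,
$$\|\nabla F(w)\|^2\le\Gamma^2\big(1+\mathcal S(w)^2/\epsilon^2\big).$$
The choices (6) give $\sigma^2/(sM)\le\Gamma^2$ and $\theta/(1-\alpha)=1/h$. Lemma 1 therefore yields
$$\mathbb E\|g^n\|^2\le4\Gamma^2\big(1+\mathbb E\,\mathcal S(w^n)^2/\epsilon^2\big).$$
Since $\mathcal S$ is Lipschitz, these moments are finite by induction on $n$.

Let $\Sigma=\sum_n\mathbb E\,\mathcal S(w^n)^2$. By Lemma 3 and (6),
$$\Sigma\le80LK\Delta+\frac{200\Gamma^2}K\Big(N+\frac\Sigma{\epsilon^2}\Big)\le\frac{\epsilon^2N}2+\frac{\epsilon^2N}4+\frac\Sigma4.$$
Hence $\mathbb E\,\mathcal S(\hat x)^2=\Sigma/N\le\epsilon^2$.

There are $N\asymp L\Delta\Gamma^2/\epsilon^4$ polls, and it remains to bound the duration of each.

- If $h\le1$, then $R=1$ and $\theta^{-\alpha}=(\lambda h)^{1-1/\lambda}\le e\lambda h$. By (5), the expected duration is $O\big(b+(1/m+\lambda^2h)/\delta\big)$.
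- If $h>1$, then $1/\theta=2h$. By (4), it is $O\big((\nu+\varphi(h))/\delta\big)$.

Both cases give (7). ∎

**Proof of Corollary 1.** Put $\gamma=L\Delta/(\delta T)$. For a large absolute constant $C$, set
$$\epsilon^2=C\Big(\gamma\Lambda+\sqrt{\gamma\big(G^2\Lambda+\sigma^2/(sm)\big)}\Big).$$
If $\epsilon^2>L\Delta$, return $x^0$ and use Proposition 2(3). Otherwise use the parameters (6).

We have $\epsilon^2\ge\gamma$ and $1/\theta\le2\max\{1,h\}$. By (4), every poll duration has conditional second moment at most $D^2$, where $D\asymp(\Lambda+\nu)/\delta$. Moreover,
$$2ND\lesssim\frac{T\gamma}{\epsilon^4}\Big((G^2+\epsilon^2)\Lambda+\frac{\sigma^2}{sm}\Big)\le T\Big(\frac1C+\frac1{C^2}\Big).$$
So $2ND\le T$ when $C$ is large enough.

The conditionally centered durations are martingale differences. By Chebyshev's inequality, the total duration exceeds $2ND$ with probability at most $1/N$. Therefore $\mathbb E\,\mathcal S(\hat x)^2\le\epsilon^2+4L\Delta/N\le2\epsilon^2$. ∎

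## F Lower Bound (Theorem 2)

We build an objective with two parts. The first is smooth and reveals no new directions. The second is Lipschitz and reveals one step of a long chain at a time. We then control how often the second part can be queried. Below, $C$ denotes an absolute constant that may change from line to line.

### F.1 A chain of blocks

Let $B\ge1$, let $k\ge2$ be even, and write $y=(y_1,\dots,y_B)$ with $y_a\in\mathbb R^k$. For each block $a$, define
$$z_a=(10k^{-1/2}\mathbf 1-y_a)_+,\qquad z_a^-=(-10k^{-1/2}\mathbf 1-y_a)_+,$$
$$D_a=\|z_a\|,\qquad E_a=\|z_a^-\|,\qquad H_a=\sqrt k\max_{j\in[k]}(2-j/k)\,z_{a,j}.$$
Then $D_a\le H_a\le2\sqrt kD_a$ and $D_a\le E_a+20$.

We use three scalar functions on $[0,\infty)$:

- $\phi(0)=0$, and $\phi'$ equals $31$ on $[2,5]$, vanishes outside $[1,6]$, and interpolates linearly in between;
- $\psi(0)=0$ and $\psi'(t)=\min\{t,1\}$;
- $\tau(t)=\min\{1,(4-t)_+\}$.

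With empty maxima equal to zero, set
$$\Psi_a=\max\Big\{H_a+20,\ \min\{D_a,30\}+\max_{c>a}H_c\Big\},$$
$$P_a=\Psi_a+80\sqrt k\max_{c<a}(D_c-3)_++30\,\tau(D_a),$$
$$\Phi=\sum_a\big[\phi(D_a)+\psi(E_a)\big],\qquad\Psi=\min_aP_a.$$

Both $\Phi$ and $\Psi$ are nonnegative, and $\Psi$ is $C\sqrt k$-Lipschitz. Block $a$ of $\nabla\Phi$ equals $-\phi'(D_a)z_a/D_a-\psi'(E_a)z_a^-/E_a$, which is a bounded Lipschitz function of $y_a$. Hence $\nabla\Phi$ is $C$-Lipschitz and $\|\nabla\Phi\|\le C\sqrt B$.

Let $V_a=\max_{c\ge a}H_c$. This is nonincreasing in $a$, and $V_a\le\Psi_a\le V_a+30$. Consequently,
$$\Psi_a\le\Psi_c+30\qquad\text{for }c<a.\tag{12}$$
Also, if $D:=\max_{c<a}D_c\ge4$, then $80(D-3)\ge20D$, and so
$$P_1\le V_a+2\sqrt kD+60<V_a+20\sqrt kD\le P_a.\tag{13}$$

Let $J=Bk/2$ and $\kappa=k^{-3/2}$. For $l=(a-1)k/2+j$ with $0\le j<k/2$, let $I_l$ consist of all coordinates of blocks $1,\dots,a-1$ and the first $j$ coordinates of block $a$. Let $I_J$ contain all coordinates. Define the slab
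$$\mathcal C_l(t)=\{y:\text{every coordinate outside }I_l\text{ has absolute value at most }t\}.$$

**Lemma 4 (Chain property).** Let $l<J$. On $\mathcal C_l(\kappa)$, we have $D_B>6$, the function $\Phi$ depends only on the coordinates in $I_l$, and $\Psi$ depends only on those in $I_{l+1}$.

**Proof.** Write $l=(a-1)k/2+j$. At coordinates outside $I_l$, the entries of $\sqrt k\,z$ lie in $[10-1/k,10+1/k]$, and those of $z^-$ vanish. Hence $D_c\ge9.5/\sqrt2>6$ for $c\ge a$, and $H_c<20$ for $c>a$. Since $\phi$ is constant on $[6,\infty)$, the claim about $\Phi$ follows.

By (13), $\Psi=\min_{c\le a}P_c$. In each $\Psi_c$, the terms $H_{c'}$ with $c'>a$ can be deleted, because $D_c+H_{c'}\le H_c+20$. Also $\Psi_a=H_a+20$ and $\tau(D_a)=0$. Thus $\Psi$ depends only on blocks $1,\dots,a-1$ and on $H_a$.

Finally, the entry $j+1$ dominates all later entries in the maximum defining $H_a$. Indeed, $(t-1/k)(10+1/k)\le t(10-1/k)$ for $t\le2$. ∎

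**Lemma 5 (A common descent direction).** Suppose $D_B(y)>6$, and let $\mathcal N=\{y':\max_a\|y'_a-y_a\|\le1/4\}$. There is a vector $v$ with $\|v\|\le2$ and $\langle v,y\rangle\le21\sqrt k$ such that
$$(\Phi+\Psi)(y'+tv)\le(\Phi+\Psi)(y')-t/2$$
whenever $t\ge0$ and $y',\,y'+tv\in\mathcal N$.

**Proof.** Each $\Phi+P_a$ is a nondecreasing function of all the variables $D_c,E_c,H_c$. Its slope is at least one in $E_c$ on $[1,\infty)$ and in $D_c$ on $[2,5]$, since $\phi'+30\tau'\ge1$ there. The minimum $\Phi+\Psi$ inherits these properties. All the variables are nonincreasing along any direction $v\ge0$.

The map $y_a\mapsto z_a$ is 1-Lipschitz, and $\nabla D_a=-z_a/D_a$ where $D_a>0$. Suppose $D_a(y)\ge2$. Then on $\mathcal N$, the function $D_a$ decreases along $z_a(y)/D_a(y)$ at rate at least
$$\frac{D_a(y)-1/4}{D_a(y)+1/4}\ge\frac12.$$
The same holds for $E_a$ and $z_a^-$. In each case below, $v$ is supported on block $a$.

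*Case 1: some $E_a(y)\ge2$.* Take $v=z_a^-(y)/E_a(y)$. The decrease follows from the slope in $E_a$, and $\langle v,y\rangle\le0$.

*Case 2: some $D_a(y)\in[2.5,4.5]$.* Take $v=z_a(y)/D_a(y)$. The decrease follows from the slope in $D_a$, and $\langle v,y\rangle\le10$.

*Case 3: neither holds.* Let $a$ be the first block with $D_a(y)>4.5$. On $\mathcal N$, we have $D_c<3$ for $c<a$, and $4<D_a<30$. For $c<a$, (12) gives $P_c=\Psi_c+30\ge\Psi_a=P_a$. The indices $c>a$ are excluded by (13). So on $\mathcal N$,
$$\Psi=\max\Big\{H_a+20,\ D_a+\max_{c>a}H_c\Big\}.$$

Take $v=z_a(y)/D_a(y)+v'$, where $v'_j=k^{-1/2}\mathbf 1\{y_{a,j}\le11\}$. Coordinates with $y_{a,j}>11$ have $z_{a,j}=0$ throughout $\mathcal N$. Hence every positive entry of $z_a$ decreases at rate at least $k^{-1/2}$. Since $H_a>0$ on $\mathcal N$, it decreases at rate at least one. Also $D_a$ decreases at rate at least $1/2$.

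So $\Psi$ decreases at rate at least $1/2$, while $\Phi$ does not increase. Finally, $\langle v,y\rangle\le10+11\sqrt k$. ∎

### F.2 Smoothing and embedding

Let $W\in\mathbb R^{Bk}$ have independent coordinates, each with the standard $C^\infty$ bump density rescaled to $[-\kappa/8,\kappa/8]$. Put
$$\tilde\Phi(y)=\mathbb E\Phi(y+W),\qquad\tilde\Psi(y)=\mathbb E\Psi(y+W).$$
The Lipschitz bounds above are preserved, and $\tilde\Phi(0)\le CB$ and $\tilde\Psi(0)\le40$. Three further properties hold.

- Lemma 4 holds for $\tilde\Phi,\tilde\Psi$ on $\mathcal C_l(3\kappa/4)$, which is a neighborhood of $\mathcal C_l(\kappa/2)$.
- Each block of $W$ has norm at most $1/16$. So for $y$ and $v$ as in Lemma 5,
$$\langle\nabla(\tilde\Phi+\tilde\Psi)(y'),v\rangle\le-1/2\qquad\text{whenever }\|y'-y\|\le1/8.\tag{14}$$
- We have $\|\nabla^2\tilde\Psi\|\le Ck^2$. Indeed, $\nabla^2\tilde\Psi(y)=-\mathbb E[\nabla\Psi(y+W)\,\nabla\log p_W(W)^\top]$, where $p_W$ is the density of $W$. The coordinates of $\nabla\log p_W(W)$ are independent and centered, with variance $C/\kappa^2$. Cauchy–Schwarz gives the bound $C\sqrt k/\kappa$.

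Let $U\in\mathbb R^{d\times Bk}$ have orthonormal columns. For $\varrho\ge\sqrt B$, let $\chi:\mathbb R^d\to[0,1]$ be a smooth radial cutoff that equals one for $\|x\|\le2\varrho$ and zero for $\|x\|\ge3\varrho$. Choose it with $\|\nabla\chi\|\le C/\varrho$ and $\|\nabla^2\chi\|\le C/\varrho^2$.

On the support of $\chi$, we have $\tilde\Phi(U^\top x)\le C\sqrt B\varrho$ and $\tilde\Psi(U^\top x)\le C\sqrt k\varrho$. Hence the gradient of $\chi(x)(\tilde\Phi+\tilde\Psi)(U^\top x)$ has norm at most $A=C(\sqrt B+\sqrt k)$, whatever the value of $\varrho$. Fix $\varrho=88\sqrt k(A+3)$.

Let $\Theta$ be the radial function with $\Theta(0)=0$ and
$$\nabla\Theta(x)=\min\{(\|x\|-\varrho)_+,\,A+2\}\,\frac{x}{\|x\|}.$$
This gradient is 1-Lipschitz. Define
$$f_0(x)=\chi(x)\tilde\Phi(U^\top x)+\Theta(x),\qquad f_1(x)=\chi(x)\tilde\Psi(U^\top x),\qquad f=f_0+f_1\ge0.$$
By the product rule, there is an absolute constant $C_0\ge1$ such that
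$$f(0)\le C_0B,\quad\operatorname{Lip}(\nabla f_0)\le C_0,\quad\|\nabla f_1\|\le C_0\sqrt k,\quad\operatorname{Lip}(\nabla f_1)\le C_0k^2.\tag{15}$$

**Lemma 6 (No stationary points).** If $\|x\|>3\varrho$ or $D_B(U^\top x)>6$, then $\operatorname{dist}(0,\partial_{1/8}f(x))\ge1/8$.

**Proof.** Let $\|x'-x\|\le1/8$. If $\|x\|\ge\varrho+A+2$, then
$$\langle\nabla f(x'),x/\|x\|\rangle\ge(A+2-1/8)-A\ge1.$$
Otherwise $D_B(U^\top x)>6$ and $\chi=1$ near $x'$. Moreover, $\nabla\Theta(x')=tx'$ with $0\le t\le(A+3)/\varrho$. Take $v$ from Lemma 5 at $y=U^\top x$. By (14),
$$\langle\nabla f(x'),Uv\rangle\le-\frac12+\frac{22\sqrt k(A+3)}{\varrho}=-\frac14.$$
Both inequalities pass to convex combinations over $x'$, and $\|Uv\|\le2$. ∎

**Scaling.** Set $x^0=0$ and $r=80C_0\epsilon/L$. Define
$$F^{(j)}(x)=16\epsilon r\,f_j(x/r)\quad(j=0,1),\qquad F=F^{(0)}+F^{(1)}.$$
Let $B=\lfloor\Delta/(16C_0\epsilon r)\rfloor$, which is at least one if $c_0$ is small. Let $k$ be the largest positive even integer with $32C_0\epsilon\sqrt k\le G$, or let $k=2$ if there is none.

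By (15), the initial gap is at most $\Delta$ and Assumption 2 holds. For the first choice of $k$ this uses the bound on $\|\nabla f_1\|$, and for the second it uses the bound on $\operatorname{Lip}(\nabla f_1)$. Moreover,
$$J\asymp\frac{L\Delta\Gamma^2}{\epsilon^4},\qquad\|\nabla F^{(1)}\|\le\Upsilon:=16C_0\epsilon\sqrt k\asymp\Gamma.$$
If $x/r$ satisfies the hypothesis of Lemma 6, then
$$\mathcal S(x)\ge\min\{2\epsilon,\,Lr/8\}=2\epsilon.\tag{16}$$
Also $\|\nabla F\|\lesssim\Gamma+\sqrt{L\Delta}$, so the hard objective is $O(G)$-Lipschitz whenever $L\Delta\le G^2$.

### F.3 Proof of Theorem 2

**Three instances.** Each instance has global objective $F$ and i.i.d. rounds. In each, we call certain rounds *informative*. Answers in all other rounds involve only $F^{(0)}$ or the zero function. Let $p$ be the probability that a round is informative.

*(I) Outages.* Every client holds $F$ and returns exact gradients. All clients are active with probability $2/b$, and none is active otherwise. Assumption 1 holds because $b/2\le1/\delta$. Rounds with active clients are informative, so $1/p=b/2$.

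*(II) Few clients and noise.* Clients are active independently with probability $\delta$, so Assumption 1 holds by Proposition 1. Let
$$\ell_i(x;\xi)=F^{(0)}(x)+\frac{\xi}{p_0}F^{(1)}(x),\qquad\xi\sim\operatorname{Bernoulli}(p_0),\qquad p_0=\frac{\Upsilon^2}{\Upsilon^2+\sigma^2}.$$
The gradient variance is at most $\Upsilon^2(1-p_0)/p_0=\sigma^2$. Draw $s$ samples for every client and round in advance. A round is informative if some active client has a sample equal to one. Then $p\le m\delta\min\{1,sp_0\}$, and so $1/p\gtrsim1+(1/m+\nu)/\delta$.

*(III) Heterogeneity.* Let $q=\frac12\min\{1,\max\{\beta^2,\zeta^2/\Upsilon^2\}\}$. If $q\le\max\{\delta,1/m\}$, the term $q/\delta$ is already covered by (II).

Otherwise let $m_0=\lfloor qm\rfloor$. Set $E=F$ if $\beta^2\ge\zeta^2/\Upsilon^2$, and $E=F^{(1)}$ if not. The first $m_0$ clients hold $F-E$ and are always active. The others hold $F+\frac{m_0}{m-m_0}E$. They are all active with probability $\delta/q$, and all inactive otherwise. Gradients are exact.

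The dissimilarity equals $\frac{m_0}{m-m_0}\|\nabla E\|^2\le2q\|\nabla E\|^2$, so Assumption 4 holds. Assumption 1(a) holds since $q\le1$. For 1(b), hearing from $j\le m_0$ clients takes one round. For $j>m_0$ we have $j>qm$, and the expected wait is $q/\delta\le j/(m\delta)$. Rounds in which the second group is active are informative, so $1/p=q/\delta$.

Since $\min\{h,1\}\lesssim q+\nu$, it remains to show that each instance forces $\mathbb ET\ge J/(100p)$ for some $U$.

**Each informative round advances the chain by at most one step.** Draw $U$ uniformly among matrices with orthonormal columns. Let $T_0=\lfloor J/(10p)\rfloor$, and let $l_t$ count the informative rounds among rounds $0,\dots,t-1$. By Markov's inequality, $l_{T_0}<J$ with probability at least $0.9$. Fix active sets and samples for which this holds, and fix the algorithm's random seed. All of these are independent of $U$.

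Consider a modified run of $T_0$ rounds. In round $t$, answers are computed with the columns of $U$ outside $I_{l_{t+1}}$ replaced by zero. The queries of round $t$ then depend only on the columns in $I_{l_t}$. Treat the output, if there is one by then, as a query of round $T_0$.

Given the columns in $I_{l_t}$, any other column $u$ is uniform on a sphere in a subspace of dimension at least $d-Bk$. For a query $x$ of round $t$ with $\|x/r\|\le3\varrho$, Chebyshev's inequality gives
$$\mathbb P\big(|\langle u,x/r\rangle|>\kappa/2\big)\le\frac{36\varrho^2}{\kappa^2(d-Bk)}.$$
There are at most $smT_0+1$ queries and $Bk$ columns. So for large $d$, with probability at least $0.9$, every query $x$ of every round $t\le T_0$ satisfies
$$\|x/r\|>3\varrho\qquad\text{or}\qquad U^\top x/r\in\mathcal C_{l_t}(\kappa/2).$$

On this event, the modified answers equal the true ones. For $\|x/r\|>3\varrho$, this holds because $\chi$ vanishes. Otherwise it follows from the smoothed form of Lemma 4. In an informative round we have $l_{t+1}=l_t+1$, and in any other round the answer does not involve $\tilde\Psi$. By induction on $t$, the two runs coincide. Lemma 4, Lemma 6 and (16) then give $\mathcal S(\hat x)\ge2\epsilon$ whenever $T\le T_0$.

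Suppose now that $\mathbb ET<J/(100p)$ for every $U$. Then $\mathbb P(T>T_0)\le0.1$, so $\mathcal S(\hat x)\ge2\epsilon$ with probability at least $0.7$. Hence $\mathbb E\,\mathcal S(\hat x)^2>\epsilon^2$ for some $U$, which is a contradiction. This proves (9).

**Sequential queries.** Split each round into $s$ stages and repeat the argument with stages in place of rounds. The quantity $p$ entered only through Markov's inequality, so it may be replaced by the expected number of informative stages per round. This multiplies $p$ by $s$ in (I) and (III). In (II) it gives $p\le\min\{s,\,sm\delta p_0\}$, and hence
$$\frac1p\gtrsim\frac1s+\frac{1/(sm)+\nu}{\delta}.$$
This proves the last claim of the theorem. ∎
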